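# Linear and quadratic slot counts for hierarchical measurements with incoherent block operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical measurement operator encodes each block of a signal separately and mixes the results over $M$ slots. Groß, Flinth, Roth, Eisert and Wunder showed that, for block operators of coherence $\mu$ and $s$ active blocks, about $(\mu s)^2$ Gaussian slots give the hierarchical restricted isometry property (HiRIP). They asked whether the square is needed. We prove that $1+\mu s+\mu\sqrt{s\sigma}$ slots suffice up to logarithms, where $\sigma$ is the sparsity within a block. For all $\sigma\le s$ this is linear in $\mu s$, an order that no mixing matrix can improve. The bound holds for hierarchies of any depth. We also prove that in this generality the dependence on $\sigma$ cannot be dropped. For every $\eta>0$ there are three-level models with blocks of length $n\le\exp(s^\eta)$ that need more than $(\mu s)^2s^{-\eta}$ Gaussian slots.

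**Keywords:** structured compressed sensing, hierarchical sparsity, HiRIP, block coherence, random access

## 1 Introduction

### 1.1 Hierarchically sparse signals

Compressed sensing recovers a vector over $\mathbb K\in\{\mathbb R,\mathbb C\}$ from few linear measurements by exploiting that few of its entries are non-zero. The positions of these entries are often organised. In a block-sparse signal they occupy few blocks [4]. In a hierarchically sparse signal the occupied blocks are sparse too, possibly with a block structure of their own [3, 5]. The following definition covers all depths at once.

**Definition 1.** A *pattern of order $\sigma$* is a tuple $\mathcal S=(\mathcal S_1,\dots,\mathcal S_N)$, where $\mathcal S_i$ is a family of subsets of $[n_i]$ of size at most $\sigma$. A block $x_i\in\mathbb K^{n_i}$ is *admissible* if its support lies in a member of $\mathcal S_i$. A vector $x=(x_1,\dots,x_N)$ is *$(s,\mathcal S)$-sparse* if all its blocks are admissible and at most $s$ are non-zero.

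We put $n=\max_i n_i$ and assume $\sigma\le n$ and $s\le N$. In the *plain pattern*, every $\sigma$-sparse block is admissible. In the *three-level pattern*, each block is divided into $\sigma$ sub-blocks, each of which may contain one non-zero entry. A choice of one position from every sub-block is a *transversal*.

### 1.2 Motivation from grouped random access

In the protocol of [1], users are divided into $N$ groups. Group $i$ has a pilot matrix $B_i$ and a sparse activity vector $x_i$. In slot $r\in[M]$ the base station observes $\sum_iA_{ri}B_ix_i$, with random modulations $A_{ri}$. Typically all groups are active, so $s=N$. Serving the groups one after another takes $N$ slots. The question is how many slots can be saved when the pilots of different groups are weakly correlated.

### 1.3 Hierarchical operators and their isometry constants

**Definition 2** ([1])**.** The *hierarchical measurement operator* with mixing matrix $A=[a_1,\dots,a_N]\in\mathbb K^{M\times N}$ and block operators $B_i\in\mathbb K^{m\times n_i}$ is
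$$Hx=\sum_{i=1}^N a_i\otimes B_ix_i .$$
Its *HiRIP constant* $\delta_{s,\mathcal S}(H)$ is the supremum of $|\|Hx\|^2-1|$ over $(s,\mathcal S)$-sparse unit vectors.

A small HiRIP constant, at a fixed multiple of the sparsity levels, guarantees stable recovery by hierarchical hard thresholding pursuit [3]. We study how many slots make this constant small. Section 2 states the results and Section 4 proves them. Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## 2 HiRIP bounds for incoherent block operators

**Definition 3.** Let $0<\mu\le1$ and $0\le\delta_*\le1$. The family $(B_i)$ is *$(\mu,\delta_*)$-incoherent* if all admissible unit vectors satisfy
$$|\|B_ix_i\|^2-1|\le\delta_*,\qquad |\langle B_ix_i,B_jx_j\rangle|\le\mu\quad(i\ne j).$$

Groß et al. [1] give two guarantees for Gaussian mixing, with proofs in [2]. Up to logarithms, $s$ slots always suffice, and so do $(\mu s)^2$ slots. Whether the square is necessary is left open in [1], and the authors of [2] expect that it is not.

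Related results concern fusion frames, where $n=\sigma$ and the $B_i$ are isometries. Ayaz, Dirksen and Rauhut [6] obtain the isometry property there from $(\log^2s+\mu s)(\sigma+\log N)$ slots. For one fixed signal, $1+\mu s$ slots suffice up to logarithms, by a theorem of Ayaz and Rauhut (see [6, Theorem 3.1]).

We call $A$ *sub-Gaussian* if $\sqrt MA$ has independent real entries with mean zero, variance one and uniformly bounded sub-Gaussian norm. Over $\mathbb C$ we also allow $(A'+\mathrm iA'')/\sqrt2$ for two independent such matrices. Our main result is the following.

**Theorem 2.1.** *Let $\mathcal S$ be any pattern of order $\sigma$, let $(B_i)$ be a fixed $(\mu,\delta_*)$-incoherent family, and let $A$ be sub-Gaussian. Put*
$$\kappa=1+\mu s+\mu\sqrt{s\sigma}.$$
*If $\delta,\epsilon\in(0,1)$ and*
$$M\ge C\delta^{-2}\left(\kappa\log^3(es\sigma)\log(2Nn)+\log(1/\epsilon)\right),$$
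*then $\delta_{s,\mathcal S}(H)\le\delta+\delta_*$ with probability at least $1-\epsilon$. The constant $C$ depends only on the sub-Gaussian norm.*

For $\mu s\ge1$, and without logarithms, the guarantees compare as follows.

| Guarantee | Slots | At $\sigma=s$, $\mu=s^{-1/2}$ |
|---|---|---|
| Without incoherence [1, 2] | $s$ | $s$ |
| With incoherence [1, 2] | $(\mu s)^2$ | $s$ |
| Fusion frames [6] | $\mu s\sigma$ | $s^{3/2}$ |
| Theorem 2.1 | $\mu s+\mu\sqrt{s\sigma}$ | $s^{1/2}$ |

The new bound is smaller than the quadratic one when $\mu s\gg1$ and $\sigma\ll\mu^2s^3$. In the range $\mu\le s^{-1/2}$, where the quadratic bound is useful, the inner sparsity costs at most an additive $\sqrt\sigma$.

The subsampled Fourier pilots of [1] have $\mu\approx\sqrt{\sigma/m}$, again up to logarithms. For grouped random access with $\sigma\le N$, Theorem 2.1 therefore asks for about $1+N\sqrt{\sigma/m}$ slots. This is a saving as soon as $m\gg\sigma$. The quadratic bound gives a saving only for $m\gg N\sigma$.

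**Remark 1.** As in [6], we use the chaos inequality of Krahmer, Mendelson and Rauhut [7]. A direct application chains the matrices $[B_1x_1,\dots,B_Nx_N]$. It cannot give fewer than order $\sigma$ slots, because a single block already contributes a $\sigma$-dimensional ball. We chain their Gram matrices instead, in an operator-norm version of the Bures (Procrustes) distance. We cover them by random sampling, in the tradition of Maurey's method as used in [9]. The largest part of the sampling error lies on the diagonal, which can be recorded separately at little cost.

### 2.1 Limits of the trade-off

The term $\mu s$ is unavoidable, however the mixing matrix is chosen.

**Proposition 2.2.** *For the plain pattern and all $N,n,s,\sigma,\mu$, there is a $(\mu,0)$-incoherent family for which $\delta_{s,\mathcal S}(H)\le1/2$ implies $M\ge\mu s/3$.*

Theorem 2.1 is thus optimal up to logarithms for fixed $\delta$ and all $\sigma\le s$. One might expect the linear rate to persist for every $\sigma$. For general patterns it does not.

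**Theorem 2.3.** *Let $\eta\in(0,1)$, let $s$ be sufficiently large in terms of $\eta$, and let $\mu\le s^{-1/2}$. There is a $(\mu,s^{-\eta/2})$-incoherent family of $N=s$ real block operators with the following property. For each $M\le(\mu s)^2s^{-\eta}$, a real Gaussian mixing matrix gives*
$$\delta_{s,\mathcal S}(H)\ge s^{\eta/4}$$
*with probability $1-O(1/s)$. The family can be chosen with either*

*(a) the three-level pattern and $\log n\le s^\eta$, or*

*(b) the plain pattern, $\sigma=1$ and $\log n\le2s^2$.*

The quadratic upper bound holds for every pattern, since the cross terms in $\|Hx\|^2$ total at most $\mu s\max_{i\ne j}|\langle a_i,a_j\rangle|\,\|x\|^2$. Part (b) shows that its exponent is optimal among guarantees that, like the one in [1], do not involve $n$. Part (a) rules out even a guarantee of the form $(1+\mu s)^{2-c}\log^C(Nn)$ for three-level sparsity.

**Remark 2.** The construction for (a) combines three ideas from complexity theory: the two-server private information retrieval scheme of Dvir and Gopi [13, 14], Nisan–Wigderson designs [16], and decodable probabilistically checkable proofs [17]. Briët, Naor and Regev [21] earlier used locally decodable codes to refute norm inequalities.

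## 3 Conclusion

Up to logarithms, the optimal worst-case number of slots is $1+\mu s$ whenever $\sigma\le s$. Beyond that range it grows by at most a factor $\sqrt{\sigma/s}$. For very large three-level blocks, Gaussian mixing can require an essentially quadratic number of slots.

We have not determined the transition between these regimes. In Theorem 2.3(a), $\sigma$ is superpolynomial in $s$. For the plain pattern with $\sigma\gg s$, it remains open whether $(1+\mu s)\operatorname{polylog}(Nn)$ slots suffice.

## 4 Proofs

Auxiliary notation is local to each proof.

### 4.1 Proof of Theorem 2.1

Delete all columns that belong to no admissible support. The remaining columns have norm at most $\sqrt2$. Put
$$\Lambda=\log(es\sigma),\qquad V_x=[B_1x_1,\dots,B_Nx_N],\qquad G_x=V_x^*V_x .$$
Let $\mathcal G$ consist of the $G_x$ with $x$ being $(s,\mathcal S)$-sparse and $\|x\|\le1$. These matrices have trace at most $2$.

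A *root* of a positive semidefinite matrix $G$ is a matrix $W\in\mathbb K^{N\times N}$ with $W^*W=G$. Let $\operatorname{dist}(G,G')$ be the least operator-norm distance between a root of $G$ and a root of $G'$. Two roots of the same matrix differ by a unitary factor on the left. Hence one of the two roots in this minimum can be prescribed, and $\operatorname{dist}$ is a metric. By [12, Theorem X.1.1],
$$\operatorname{dist}(G,G')\le\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|^{1/2}.\tag{1}$$

**Lemma 4.1.** *For $0<u\le1$, the covering numbers of $\mathcal G$ satisfy*
$$\log\mathcal N(\mathcal G,\operatorname{dist},Cu)\lesssim\min\{\kappa\Lambda u^{-2},s\sigma\}\log(2Nn/u).$$

*Proof.* Put $T=\kappa\Lambda/u^2$ and fix $G=G_x\in\mathcal G$. We shall find a vector $z$, a real diagonal matrix $D$ and a positive semidefinite $G'$ with
$$\operatorname{dist}(G,G')\lesssim u,\qquad\|G'-(G_z+D)\|\lesssim u^2.\tag{2}$$
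Both $z$ and $D$ will have $O(\min\{T,s\sigma\})$ non-zero entries, of modulus at most $2n$.

This suffices. Rounding these entries to precision $u^2/(2Nn)^C$ preserves (2), and the number of rounded pairs $(z,D)$ obeys the asserted bound. By (1), two elements of $\mathcal G$ with the same rounded pair are at distance $O(u)$.

If $T\ge s\sigma$, take $z=x$, $D=0$ and $G'=G$.

If $T<s\sigma$ and $u^2\ge\mu$, take $z=0$ and let $G'=D$ retain the diagonal entries of $G$ that exceed $u^2$. There are at most $2/u^2\le2T$ of them. The off-diagonal part of $G$ has Frobenius norm at most $\mu$. Thus $\|G-D\|\le2u^2$, and (1) gives (2).

Assume from now on that $T<s\sigma$ and $u^2<\mu$. Then $T>\Lambda(s+\sqrt{s\sigma})$. With $\tau=\sqrt{\Lambda/T}$ and $\beta=\sqrt{s\sigma}/T$, we have
$$\tau^2\kappa=u^2,\qquad\tau\sqrt s\le1,\qquad\beta\le1,\qquad\Lambda\beta\mu\le\tau^2\kappa,\qquad\mu/u\le\sqrt\kappa.\tag{3}$$
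The last inequality uses $u^{-2}<s\sigma/\kappa$.

*Step 1: sampling.* Restrict each $B_i$ to the support of $x_i$. Denote the resulting columns by $b_l$, and the block containing $l$ by $i(l)$. There are at most $s\sigma$ columns. Let $B$ be their concatenation. For $i\ne j$,
$$\|B_i\|^2\le2,\qquad\|B_i^*B_j\|\le\mu,\qquad\|B_i^*B_j\|_F\le\mu\sqrt\sigma,\qquad\|B\|^2\le2+\mu s .$$
Define $y$ blockwise by $y_i=B_i^*B_ix_i$, so that $\|y\|\le2$. Put
$$p_l=\min\left\{1,\;T\left(|x_l|^2+|y_l|^2+\tfrac1{s\sigma}\right)\right\}.$$
Independently for each $l$, let $z_l=x_l/p_l$ with probability $p_l$, and $z_l=0$ otherwise. The expected support size of $z$ is at most $6T$.

The errors $\zeta_l=z_l-x_l$ are centred. They vanish if $p_l=1$, and in general $|\zeta_l|\le|x_l|/p_l$ and $\mathbb E|\zeta_l|^2\le|x_l|^2/p_l$. The arithmetic–geometric mean inequality therefore gives
$$\mathbb E|\zeta_l|^2\le1/T,\qquad|\zeta_l|\le\beta,\qquad|\zeta_ly_l|\le1/T.\tag{4}$$

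We use the matrix Bernstein inequality [10, Theorem 6.1.1]. A sum $Z$ of independent centred $d_1\times d_2$ matrices of norm at most $b$ satisfies
$$\mathbb E\|Z\|\lesssim\sqrt{v\log(d_1+d_2)}+b\log(d_1+d_2),\qquad v=\max\{\|\mathbb EZZ^*\|,\|\mathbb EZ^*Z\|\}.$$
Let $C$ be a fixed matrix with columns $c_l$ and blocks $C_i$. Working in the span of its columns, we obtain
$$\mathbb E\Big\|\sum_l\zeta_lc_le_{i(l)}^*\Big\|\lesssim\tau\big(\|C\|+\max_i\|C_i\|_F\big)+\Lambda\max_l\|\zeta_l\|_{L_\infty}\|c_l\|.\tag{5}$$
For at most $s\sigma$ fixed families of vectors $(c_{kl})_l$, we can place the sums below as the blocks of a block-diagonal matrix. This gives
$$\mathbb E\max_k\Big\|\sum_l\zeta_lc_{kl}\Big\|\lesssim\tau\max_k\Big(\sum_l\|c_{kl}\|^2\Big)^{1/2}+\Lambda\beta\max_{k,l}\|c_{kl}\|.\tag{6}$$

Write $V=V_x$, $\Delta=V_\zeta$, $P=(G+u^2I)^{1/2}$ and $E=P^{-1}V^*\Delta$. Let $-D$ be the diagonal part of $\Delta^*\Delta$ and $F$ its off-diagonal part. Then
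$$G_z+D=G+PE+E^*P+F.\tag{7}$$
The matrix $D$ has at most $s\le T$ non-zero entries, each of modulus at most $2\sigma\beta^2\le2n$. Also $|z_l|\le2$.

*Step 2: the linear error.* Apply (5) with $C=P^{-1}V^*B$. Since $\|P^{-1}V^*\|\le1$, we have $\|C\|\le\sqrt{2\kappa}$ and $\|C_i\|\le\sqrt2$.

Row $i$ of $V^*B_i$ is $y_i^*$. The other rows together have Frobenius norm at most $\mu$. Splitting the domain of $C_i$ into the span of $y_i$ and its orthogonal complement gives
$$\|C_i\|_F\le\sqrt2+\mu/u\lesssim\sqrt\kappa .$$
The same description of the rows gives $\|c_l\|\le(|y_l|+\mu)/u$. By (4), the last term of (5) is at most $\Lambda(1/T+\beta\mu)/u\le u$. Hence $\mathbb E\|E\|\lesssim u$.

*Step 3: the quadratic error.* Let $J$ be a uniformly random subset of the active blocks and $J'$ its complement. A subscript $J$ means that the other blocks are set to zero. Then $F=4\,\mathbb E_J\Delta_J^*\Delta_{J'}$.

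Fix $J$, condition on $\Delta_J$, and apply (5) with $C=\Delta_J^*B_{J'}$. This yields
$$\mathbb E\|\Delta_J^*\Delta_{J'}\|\lesssim\tau\,\mathbb E\|B_{J'}^*\Delta_J\|+\tau\,\mathbb E\max_{j\in J'}\|B_j^*\Delta_J\|_F+\Lambda\beta\,\mathbb E\max_{i(l)\in J'}\|b_l^*\Delta_J\|.$$

For the first expectation, use (5) with $C=B_{J'}^*B_J$. Here $\|C\|\le\mu s$, $\|C_i\|_F\le\mu\sqrt{s\sigma}$ and $\|c_l\|\le\mu\sqrt s$.

For the other two, use (6). The sums of squared coefficient norms are at most $\mu^2s\sigma$ and $\mu^2s$, respectively, and every coefficient has norm at most $\mu$.

By (3), the three expectations are bounded, up to constants, by
$$\tau\kappa+\Lambda\beta\mu\sqrt s\le2\tau\kappa,\qquad\tau\kappa+\Lambda\beta\mu\le2\tau\kappa,\qquad\tau\mu\sqrt s+\Lambda\beta\mu\le2\mu .$$
Consequently $\mathbb E\|F\|\lesssim\tau^2\kappa+\Lambda\beta\mu\lesssim u^2$.

*Step 4: completing the square.* By Markov's inequality, some outcome satisfies $|\operatorname{supp}z|\lesssim T$, $\|E\|\lesssim u$ and $\|F\|\lesssim u^2$ simultaneously. Put $G'=(P+E)^*(P+E)$. Then
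$$\operatorname{dist}(G,G')\le\|P-G^{1/2}\|+\|E\|\lesssim u .$$
By (7), $G'-(G_z+D)=u^2I+E^*E-F$. This proves (2). ∎

*Proof of Theorem 2.1.* Splitting the integral at $(s\sigma)^{-1/2}$, Lemma 4.1 gives
$$\int_0^\infty\sqrt{\log\mathcal N(\mathcal G,\operatorname{dist},u)}\,du\lesssim\Gamma:=\sqrt{\kappa\Lambda^3\log(2Nn)}.$$

We first choose roots that preserve this estimate. Let $\mathcal G_0\subset\mathcal G$ be finite. For $k\ge0$, let $\mathcal N_k$ be a maximal subset of $\mathcal G_0$ with mutual distances greater than $2^{2-k}$. Then $|\mathcal N_k|\le\mathcal N(\mathcal G,\operatorname{dist},2^{1-k})$. The set $\mathcal N_0$ is a single point, and $\mathcal N_K=\mathcal G_0$ for some $K$.

Form a tree with levels $\mathcal N_0,\dots,\mathcal N_K$ by joining each point of $\mathcal N_{k+1}$ to a nearest point of $\mathcal N_k$. Going down the tree, assign to each node at level $k+1$ a matrix root within $2^{2-k}$ of the one assigned to its parent. The roots at level $K$ form a set $\mathcal R$ that is covered by $|\mathcal N_k|$ operator-norm balls of radius $2^{3-k}$, for every $k$. Its entropy integral is therefore $O(\Gamma)$.

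The chaos inequality of [7], in the form of [8, Theorem 6.5], reads as follows. Let a set of matrices $X$ have operator-norm entropy integral $\gamma$, Frobenius radius $r_F$ and operator-norm radius $r$. Let $\xi$ have independent centred sub-Gaussian entries. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\sup_X\big|\|X\xi\|^2-\mathbb E\|X\xi\|^2\big|\lesssim\gamma^2+\gamma r_F+\sqrt t\,r_Fr+tr^2 .$$

Let $\xi$ list the rows of $\sqrt MA$. If $W$ is a root of $G_x$, then $\|Hx\|=\|M^{-1/2}(I_M\otimes W)\xi\|$. In the complex case we separate real and imaginary parts, which changes the parameters by constant factors only. As $W$ ranges over $\mathcal R$, we have $\gamma\lesssim\Gamma/\sqrt M$, $r_F\lesssim1$ and $r\lesssim M^{-1/2}$. With probability at least $1-e^{-t}$, therefore,
$$\big|\|Hx\|^2-\operatorname{tr}G_x\big|\lesssim\sqrt{\frac{\Gamma^2+t}M}+\frac{\Gamma^2+t}M\qquad\text{whenever }G_x\in\mathcal G_0 .$$
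Increasing finite sets with dense union extend this to $\mathcal G$. For sparse unit vectors, $|\operatorname{tr}G_x-1|\le\delta_*$. Taking $t=1+\log(1/\epsilon)$ finishes the proof. ∎

### 4.2 Proof of Proposition 2.2

Take $B_i=(\sqrt\mu\,e_0+\sqrt{1-\mu}\,e_i)\otimes I_n$. These are isometries with $B_i^*B_j=\mu I$ for $i\ne j$. Suppose that $\delta_{s,\mathcal S}(H)\le1/2$. Testing single blocks gives $\|a_i\|^2\ge1/2$. Any $s$ columns of $A$ have rank at most $M$, so some $s$-sparse unit vector $c$ satisfies $\|Ac\|^2\ge s/(2M)$. For $x_i=c_ie_1$ we obtain
$$3/2\ge\|Hx\|^2\ge\mu\|Ac\|^2\ge\mu s/(2M).\qquad∎$$

### 4.3 Proof of Theorem 2.3

We shall build block operators whose admissible images can imitate a quantised copy $\alpha$ of the mixing matrix. The first lemma allows this with few distinct columns. The second restricts the imitation to those $\alpha$ that are compatible with incoherence.

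**Lemma 4.2.** *Fix an integer $d\ge1$. For $s\to\infty$ and $M_0\le s$, there are*

- *an $\mathbb F_2$-vector space $\Omega$ of dimension $s^{1/d+o(1)}$,*
- *shifts $\beta_{ir}\in\Omega$ and functions $\chi_{ir}:\Omega\to\{\pm1\}$, for $i\in[s]$ and $r\in[M_0]$,*
- *a subspace $\mathcal F\subset\mathbb F_3^{M_0}$ of dimension at most $s^{o(1)}$,*

*with the following property. For every $\alpha\in\mathbb F_3^{s\times M_0}$ there are functions $\gamma_r:\Omega\to\mathbb F_3$, depending linearly on $\alpha$, such that*
$$f^\alpha_{i\ell}:=\big(\gamma_r(\ell+\beta_{ir})+\chi_{ir}(\ell+\beta_{ir})\,\alpha_{ir}\big)_{r\in[M_0]}\in\mathcal F\qquad(i\in[s],\ \ell\in\Omega).$$

*Proof.* We start with a matching vector family modulo $6$, as in [15]. Identify $[M_0]$ with a subset of $\{0,1\}^b$, where $b=\lceil\log_2s\rceil$. For $p\in\{2,3\}$, let $q_p$ be the least power of $p$ exceeding $\sqrt b$. Let $K_p(r,r')$ be $1$ if $q_p$ divides the Hamming distance $|r-r'|$, and $0$ otherwise. By Lucas' theorem,
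$$K_p(r,r')\equiv\binom{|r-r'|+q_p-1}{q_p-1}\pmod p .$$
On the cube, the right side is a multilinear polynomial in $r'$ of degree less than $3\sqrt b$. Its coefficients are integers because its values are. Thus $K_p$ has rank at most $k_0=\lceil(b+1)^{3\sqrt b}\rceil=s^{o(1)}$ over $\mathbb F_p$.

Write $K_2(r,r')=\langle u_{r'},v_r\rangle$ with $u_{r'},v_r\in\mathbb F_2^{k_0}$. For $z\in\mathbb F_2^{k_0}$, define
$$F_{ir}(z)=\sum_{r'}\alpha_{ir'}K_3(r,r')(-1)^{\langle u_{r'},z\rangle}\in\mathbb F_3 .$$
Since $q_2q_3>b$, the entries $K_2(r,r')$ and $K_3(r,r')$ are both non-zero exactly when $r=r'$. As $-2=1$ in $\mathbb F_3$, this gives the identity behind [13, 14]:
$$F_{ir}(z+v_r)=F_{ir}(z)+(-1)^{\langle u_r,z\rangle}\alpha_{ir}.\tag{8}$$

Next we use the design of [16]. Choose a prime $Q\in[s^{1/d},2s^{1/d}]$, so that $Q\ge k_0$ for large $s$. Choose distinct polynomials $\pi_1,\dots,\pi_s$ of degree less than $d$ over $\mathbb F_Q$. Put $\Omega=\mathbb F_2^{[k_0]\times\mathbb F_Q}$, and write $\omega^{(i)}=(\omega(t,\pi_i(t)))_{t\in[k_0]}$ for $\omega\in\Omega$. Let $\beta_{ir}$ be supported on the graph of $\pi_i$, with $\beta_{ir}^{(i)}=v_r$. Set
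$$\gamma_r(\omega)=\sum_jF_{jr}(\omega^{(j)}),\qquad\chi_{ir}(\omega)=(-1)^{\langle u_r,\omega^{(i)}\rangle}.$$
By (8),
$$f^\alpha_{i\ell}(r)=F_{ir}(\ell^{(i)})+\sum_{j\ne i}F_{jr}\big(\ell^{(j)}+\beta_{ir}^{(j)}\big).$$
For $j\ne i$, the vector $\beta_{ir}^{(j)}$ retains only the coordinates $t$ of $v_r$ with $\pi_i(t)=\pi_j(t)$. There are fewer than $d$ of them. Hence $f^\alpha_{i\ell}$ lies in the span $\mathcal F$ of the functions
$$r\mapsto K_3(r,r')\prod_{t\in J}(-1)^{v_r(t)},\qquad r'\in[M_0],\quad J\subset[k_0],\quad|J|<d .$$
Its dimension is at most $k_0(k_0+1)^d$. ∎

The next lemma is an operator-norm form of a Reed–Muller decodable proof (compare [17]).

**Lemma 4.3.** *Let $\mathcal W\subset\{0,1\}^K$ be recognised by a Boolean circuit of fan-in two with at most $2^h$ inputs and gates in total, where $h\ge2$. Let $k\ge1$ and $0<\varepsilon<1/4$. There are finitely many real unit vectors $\phi_P$, with $|\langle\phi_P,\phi_{P'}\rangle|\le\varepsilon$ for $P\ne P'$, a map $P\mapsto w(P)$ onto $\mathcal W$, and an integer $R'$ such that the following holds.*

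*For every $k$-subset $X\subset[K]$ there is a matrix $C^X$ with at most $\exp((hk\log(1/\varepsilon))^C)$ columns, where $C$ is absolute. Its columns are divided into $R'$ sub-blocks, and each carries a value in $\{0,1\}^X$. Moreover:*

*(i) For every $P$, some transversal consists of columns of value $w(P)|_X$ whose sum is $\sqrt{R'}\phi_P$.*

*(ii) In any transversal, each column can be replaced by $0$ or by some $\phi_P/\sqrt{R'}$ with $w(P)|_X$ equal to its value, so that the submatrix changes by at most $\varepsilon$ in operator norm.*

*Proof.* Let $\mathbb F$ be a prime field whose size $q$ is of order $(hk/\varepsilon)^{C_1}$, for a sufficiently large absolute constant $C_1$. We repeatedly use the Schwartz–Zippel lemma.

We also use the line–point low-degree test ([19]; see [20, Theorem 1.5]). There is an absolute $C_2$ such that the following holds for $q\ge(D/\rho)^{C_2}$. Suppose that polynomials of degree at most $D$, one for each line, agree with a function $f$ at a random point of a random line with probability at least $2\rho$. Then one polynomial of total degree at most $D$ agrees with $f$ on at least a fraction $\rho$ of all points.

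*Step 1: certificates.* Introduce a variable for every input and gate. Then $\mathcal W$ is the projection of the set of satisfying assignments of a 3-CNF formula whose variables are indexed by $\{0,1\}^h$. Include the clause $z\vee\bar z\vee\bar z$ for each variable $z$.

Put $h_1=3h+3$ and $D=3h_1$. Write $\xi=(z_1,z_2,z_3,b_1,b_2,b_3)\in\mathbb F^{h_1}$, with $z_j\in\mathbb F^h$. Let $\Phi$ be the multilinear polynomial that indicates, for Boolean $\xi$, whether the formula contains the clause "variable $z_j$ equals $b_j$ for some $j$".

Following the zero test of [18], call a polynomial $P$ of degree at most $D$ on $\mathbb F^{1+h_1}$ a *certificate* if, identically in $\xi$,
$$\Phi(\xi)\prod_{j=1}^3\big(P(0,z_j,0)-b_j\big)=\sum_{j=1}^{h_1}\xi_j(\xi_j-1)P(j,\xi).\tag{9}$$
Evaluating at Boolean points shows that $z\mapsto P(0,z,0)$ is then a Boolean satisfying assignment. Let $w(P)\in\mathcal W$ be its input part.

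Conversely, insert the multilinear extension of a satisfying assignment on the left of (9). The result has degree at most $2h_1$ and vanishes on the cube. Division by the polynomials $\xi_j(\xi_j-1)$ supplies the $P(j,\cdot)$, and interpolation in the first variable produces a certificate. Thus $w$ is onto.

A polynomial of degree at most $D$ that is not a certificate satisfies (9) for at most a fraction $4D/q$ of all $\xi$.

We work in the space of functions $Y:\mathbb F^{1+h_1}\times\mathbb F\to\mathbb R$ with $\|Y\|^2=\mathbb E_y\sum_aY(y,a)^2$. For each $P$ of degree at most $D$, put $\phi_P(y,a)=\mathbf 1[a=P(y)]$. These are unit vectors with mutual inner products at most $D/q$. The vectors in the lemma are those indexed by certificates.

*Step 2: columns.* The sub-blocks are indexed by triples $v=(\xi,y_0,y_1)$ with $\xi\in\mathbb F^{h_1}$ and $y_0,y_1\in\mathbb F^{1+h_1}$. Let $R'$ be their number.

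Checking (9) at $\xi$ and reading $w(P)|_X$ requires the values of $P$ at $k'=k+h_1+3$ points. Let $\Gamma_\xi(t)$ be the curve of degree less than $k'$ that visits these points at $t=1,\dots,k'$. Define
$$y_v(t,t')=\Gamma_\xi(t)+(y_0+t'y_1)\prod_{j=1}^{k'}(t-j).$$
Below, $v$, $t\in\mathbb F\setminus[k']$ and $t'\in\mathbb F$ are independent and uniform. For fixed $\xi$ and $t$, the points $y_v(t,t')$, $t'\in\mathbb F$, are uniform and pairwise independent. Hence every real function $f$ satisfies
$$\mathbb E_v\big(\mathbb E_{t,t'}f(y_v(t,t'))-\mathbb Ef\big)^2\le\mathbb Ef^2/q.\tag{10}$$

Sub-block $v$ has one column for each polynomial $\lambda(t,t')$ of total degree at most $D'=D(k'+1)$ and degree at most $D$ in $t'$. We read $\lambda(j,0)$, $j\in[k']$, as claimed values of $P$. Call $\lambda$ *accepting* if these claims satisfy (9) at $\xi$ and are Boolean on $X$. In that case the claims on $X$ are the value of the column $c_{v,\lambda}$, which is defined by
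$$\langle c_{v,\lambda},Y\rangle=R'^{-1/2}\,\mathbb E_{t,t'}Y\big(y_v(t,t'),\lambda(t,t')\big).$$
All other columns are zero, with arbitrary values. The number of columns is at most $q^{3h_1+2+(D'+1)^2}$, as required. Choosing $\lambda=P\circ y_v$ in every sub-block proves (i).

*Step 3: columns explained by a polynomial.* Fix a transversal $(\lambda_v)_v$ and put $\varepsilon_1=\varepsilon/6$ and $\rho=\varepsilon_1^8$. Start with the set of all $v$ for which $\lambda_v$ is accepting. As long as some $P$ of degree at most $D$ satisfies $\lambda_v=P\circ y_v$ for at least $\rho^2R'$ remaining indices, remove those indices as one class. There are at most $\rho^{-2}$ classes. Call the remaining set $S_0$.

By (10), replacing the columns of one class by $\phi_P/\sqrt{R'}$ costs at most $q^{-1/2}$ in norm. If $P$ is a certificate, these columns have value $w(P)|_X$. If it is not, the class has at most $4DR'/q$ members, and setting its columns to zero costs a further $\sqrt{4D/q}$. The total cost is at most $3\rho^{-2}\sqrt{D/q}$. It remains to bound the submatrix indexed by $S_0$.

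*Step 4: the remaining columns.* We claim that every $f:\mathbb F^{1+h_1}\to\mathbb F$ satisfies
$$\Pr\big[v\in S_0,\ \lambda_v(t,t')=f(y_v(t,t'))\big]\le9\rho.\tag{11}$$

List the polynomials of degree at most $D$ that agree with $f$ on at least a fraction $\rho/2$ of the points. By inclusion–exclusion there are at most $4/\rho$ of them. Wherever $f$ agrees with a listed polynomial, replace its value by that of one fixed polynomial of degree $D+1$. The modified function has agreement at most $\rho/2+(D+1)/q<\rho$ with every polynomial of degree at most $D$.

Unless $y_1=0$, the map $t'\mapsto y_v(t,t')$ parametrises a uniformly random line. By the low-degree test, the unmodified points therefore contribute at most $2\rho+1/q$ to (11). Each listed $P$ contributes at most $\rho^2+2D'/q$. Indeed, either $\lambda_v=P\circ y_v$, which holds for fewer than $\rho^2R'$ indices in $S_0$, or $(t,t')$ is a zero of their non-zero difference. Summing proves (11).

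The norm of the $S_0$ submatrix is the supremum of
$$\mathbb E\big[x(v)\mathbf 1_{S_0}(v)\,Y(y_v(t,t'),\lambda_v(t,t'))\big]$$
over $\mathbb E_vx(v)^2=1$ and $\|Y\|=1$. Put $\nu(y)^2=\sum_aY(y,a)^2$ and split $Y$ into three parts.

- Entries of modulus at most $\varepsilon_1$ contribute at most $\varepsilon_1$.
- Entries at points with $\nu(y)>1/\varepsilon_1$ contribute at most $\varepsilon_1+q^{-1/2}$. This is (10) for the function $\nu\mathbf 1[\nu>1/\varepsilon_1]$, whose mean is at most $\varepsilon_1$.
- The other entries are bounded by $1/\varepsilon_1$ and lie on the graphs of at most $\varepsilon_1^{-4}$ functions. By (11) and Cauchy–Schwarz, they contribute at most $\varepsilon_1^{-1}(9\rho\varepsilon_1^{-4})^{1/2}=3\varepsilon_1$.

Setting these columns to zero brings the total cost to at most $5\varepsilon_1+q^{-1/2}+3\rho^{-2}\sqrt{D/q}\le\varepsilon$. This proves (ii). ∎

*Proof of Theorem 2.3.* Put $M_0=\lfloor(\mu s)^2s^{-\eta}\rfloor\le s$. We may assume $M_0\ge1$. Apply Lemma 4.2 with $d$ sufficiently large in terms of $\eta$, and set
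$$R=|\Omega|,\qquad L=\lceil8\log(2Rs^3)\rceil\le s^{\eta/4},\qquad\mu_0=\sqrt{L/M_0}.$$

*Step 1: good arrays.* Identify $\mathbb F_3$ with $\{-1,0,1\}$ and put $\psi(b)=(\cos\frac{2\pi b}3,\sin\frac{2\pi b}3)$. For $f\in\mathcal F$, define the unit vector
$$g_{i\ell}(f)=M_0^{-1/2}\sum_r\chi_{ir}(\ell+\beta_{ir})\;e_{\ell+\beta_{ir}}\otimes e_r\otimes\psi(f(r)).$$
For fixed $i$, vectors with different $\ell$ have disjoint supports. For all $f,f'$,
$$|\langle g_{i\ell}(f),g_{j\ell'}(f')\rangle|\le\Theta_{ij}(\ell,\ell'):=\frac{\#\{r:\ell+\beta_{ir}=\ell'+\beta_{jr}\}}{M_0}.\tag{12}$$
The matrix $\Theta_{ij}$ is doubly stochastic, so its norm is one.

Let $Z_i^\alpha$ have the columns $g_{i\ell}(f^\alpha_{i\ell})$, $\ell\in\Omega$. Let $z_i^\alpha=Z_i^\alpha\mathbf 1/\sqrt R$, which is a unit vector. Call $\alpha$ *good* if $\|(Z_i^\alpha)^*Z_j^\alpha\|\le\mu_0$ for all $i\ne j$.

In these products the functions $\gamma_r$ cancel. Thus $M_0(Z_i^\alpha)^*Z_j^\alpha$ is a sum over $r$ of fixed permutation matrices, weighted entrywise by
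$$\chi_{ir}(\omega)\chi_{jr}(\omega)\cos\Big(\tfrac{2\pi}3\big(\chi_{ir}(\omega)\alpha_{ir}-\chi_{jr}(\omega)\alpha_{jr}\big)\Big),\qquad\omega=\ell+\beta_{ir}.$$
For uniformly random $\alpha$, the summands are independent, centred and of norm at most one. By the matrix Hoeffding inequality [11, Theorem 1.3], their sum has norm at least $t$ with probability at most $2R\exp(-t^2/(8M_0))$. Take $t=M_0\mu_0$ and a union bound over $i,j$. It follows that $\alpha$ is good with probability at least $1-1/s$.

*Step 2: one family containing all good arrays.* We construct matrices $U_1,\dots,U_s$ with two properties.

- **(U1)** Admissible unit vectors satisfy $\|U_ix_i\|\le2$ and $|\langle U_ix_i,U_jx_j\rangle|\le5\mu_0$ for $i\ne j$.
- **(U2)** For each good $\alpha$ there are a unit vector $\phi$ and admissible unit vectors $\hat x_i$ with $U_i\hat x_i=\phi\otimes z_i^\alpha$ for all $i$.

For (b), let $U_i$ have the columns $e_\alpha\otimes z_i^\alpha$, one for each good $\alpha$. Both properties are immediate, and $n\le3^{s^2}$.

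For (a), encode each good $\alpha$ as a binary table, with two bits per element of $\mathbb F_3$. The table lists $\alpha$ and the coordinates of every $f^\alpha_{i\ell}$ in a fixed basis of $\mathcal F$. Let $\mathcal W$ be the set of these tables, and let $X_{i\ell}$ be the $k=2\dim\mathcal F$ positions holding $f^\alpha_{i\ell}$.

A circuit of size $(sR)^{O(1)}$ recognises $\mathcal W$. It checks fixed linear relations over $\mathbb F_3$, and tests goodness through the positive semidefiniteness of at most $s^2$ rational $R\times R$ matrices. Apply Lemma 4.3 with $h=O(\log(sR))$ and $\varepsilon=1/s\le\mu_0$. Write $\alpha(P)$ for the array in the table $w(P)$.

The columns of $U_i$ are the vectors $c\otimes g_{i\ell}(f)$. Here $\ell\in\Omega$, the vector $c$ is a column of $C^{X_{i\ell}}$, and $f\in\mathcal F$ is encoded by the value of $c$. Invalid encodings are read as $f=0$. The matrix inherits $\sigma=RR'$ sub-blocks. For an absolute constant $C'$ and large $d$,
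$$\log n\le\log R+(hk\log s)^C\le s^{C'/d+o(1)}\le s^\eta .$$
Lemma 4.3(i) gives (U2): choose $P$ with $\alpha(P)=\alpha$, and let $\hat x_i$ be constant on the union of the corresponding transversals.

To prove (U1), restrict each $U_i$ to an arbitrary transversal. Make the replacements of Lemma 4.3(ii) in the first tensor factor, and call the result $\tilde U_i$. Tensoring the columns of a matrix with unit vectors does not increase its norm, by Schur's inequality for entrywise products of Gram matrices. Since different $\ell$ give orthogonal ranges,
$$\|U_i-\tilde U_i\|\le\varepsilon,\qquad\|\tilde U_i\|\le1 .$$
The second bound holds because the part belonging to each $\ell$ has Frobenius norm at most one.

Let $x=(x_\ell)_{\ell\in\Omega}$ be a unit coefficient vector, with $x_\ell\in\mathbb R^{R'}$. Grouping columns by certificate gives
$$\tilde U_ix=\sum_P\phi_P\otimes Z_i^{\alpha(P)}x^P,\qquad\sum_P|x_\ell^P|\le\frac{\|x_\ell\|_1}{\sqrt{R'}}\le\|x_\ell\|,$$
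with $x^P\in\mathbb R^\Omega$. In particular, $\sum_P\|x^P\|^2\le1$.

Expand $\tilde U_jx'$ in the same way, for $j\ne i$, and take the inner product. The terms with $P=P'$ total at most $\mu_0$, because every $\alpha(P)$ is good. By (12), the other terms total at most
$$\varepsilon\sum_{\ell,\ell'}\Theta_{ij}(\ell,\ell')\|x_\ell\|\|x'_{\ell'}\|\le\varepsilon .$$
Hence $|\langle U_ix,U_jx'\rangle|\le\mu_0+4\varepsilon\le5\mu_0$. This proves (U1).

*Step 3: failure of the HiRIP.* Put
$$\theta=\frac{\mu}{5\mu_0}\le\frac{s^{-\eta/2}}5,\qquad B_i=\begin{pmatrix}\sqrt\theta\,U_i\\ e_i\otimes I_n\end{pmatrix}.$$
By (U1), this family is $(\mu,4\theta)$-incoherent. It does not depend on $A$ or $M$.

Let $M\le M_0$ and $A_{ri}=\xi_{ri}/\sqrt M$, with independent standard Gaussians $\xi_{ri}$. Extend this array independently to $r\le M_0$. Let $\alpha_{ir}$ be $-1$, $0$ or $1$ according as $\xi_{ri}$ lies in the lower, middle or upper third of its distribution. Then $\alpha$ is uniform.

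The variables $\xi_{ri}\alpha_{ir}$ are independent, with mean greater than $0.7$ and variance at most one. By Step 1 and Chebyshev's inequality, with probability $1-O(1/s)$ the array $\alpha$ is good and
$$\frac1{sM}\sum_{r\le M}\sum_i\xi_{ri}\alpha_{ir}\ge\frac12 .$$

On this event, take the unit vector $x=(\hat x_i/\sqrt s)_i$ from (U2). Let $\psi^\perp(b)$ be $\psi(b)$ rotated by $\pi/2$, and define the unit vectors
$$y_r=R^{-1/2}\sum_\omega e_\omega\otimes e_r\otimes\psi^\perp(\gamma_r(\omega)).$$
For $b\in\{-1,0,1\}$ we have $\langle\psi^\perp(\gamma),\psi(\gamma+b)\rangle=\sqrt3\,b/2$. Since $\chi_{ir}^2=1$, it follows that $\langle y_r,z_i^\alpha\rangle=\sqrt3\,\alpha_{ir}/(2\sqrt{M_0})$.

Pair the upper part of slot $r$ of $Hx$ with $M^{-1/2}\phi\otimes y_r$ and sum over $r\le M$. This gives
$$\|Hx\|\ge\frac{\sqrt3}2\sqrt{\frac{\theta s}{M_0}}\cdot\frac1{sM}\sum_{r\le M}\sum_i\xi_{ri}\alpha_{ir}\ge\frac{\sqrt3}4\sqrt{\frac{\theta s}{M_0}} .$$
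Finally, $\theta s/M_0=\mu s/(5\sqrt{LM_0})\ge s^{3\eta/8}/5$. Thus $\|Hx\|^2-1\ge s^{\eta/4}$ for large $s$. ∎
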